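\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\congest{\textsc{Congest}\xspace}
\newcommand\Q{\mathcal{Q}}
\newcommand\Tr{\mathcal{T}}

\title{Deterministic Universally Near-Optimal Listing of Subgraphs\\ in Known Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On worst-case networks, the deterministic and randomized complexities of clique listing in \congest agree up to polylogarithmic factors. We prove such an agreement for every pattern and on every individual network in the \emph{supported} \congest model. In this model the vertices know the network $G$, the input is an unknown subgraph of $G$, and local computation is free.

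We give a single deterministic algorithm with the following guarantee. If any protocol designed for an $n$-vertex network $G$ lists a $p$-vertex pattern in $T$ rounds with error at most $1/p^2$, then our algorithm lists it in $O(p^3(T+1)\log^4 n)$ rounds. The competing protocol may be quantum and may use shared entanglement. Knowledge of $G$ is necessary for this guarantee.

The proof also shows that network coding and quantum communication can shorten any polynomial-size collection of simultaneous multicasts in a \congest network by a factor of at most $O(\log^3 n)$. As an application to the standard \congest model, we show that for constant $p\ge3$, listing $K_p$ needs $\tilde\Omega(n^{1-2/p})$ rounds already at maximum degree $O(n^{1-1/p})$.
\end{abstract}

\section{Introduction}

In the listing problem for a pattern graph $H$, the vertices of a network must between them output every copy of $H$ in the input graph. In the \congest model, where an edge carries $O(\log n)$ bits per round, this problem is a basic test of how bandwidth limits local computation.

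For cliques, the worst case is understood. Randomized algorithms list $K_p$ in $\tilde O(n^{1-2/p})$ rounds~\cite{CPSZ21,CCGL21}, and this is optimal~\cite{ILG17,PRS18,FGKO18}. Censor-Hillel, Leitersdorf and Vulakh~\cite{CLV22} took up the question of whether randomization is needed, and gave a deterministic algorithm with $n^{1-2/p+o(1)}$ rounds. Chang, Huang and Su~\cite{CHS24} reduced the overhead to a polylogarithmic factor.

These results compare the two kinds of algorithms on the hardest networks only, and for one family of patterns. They leave room for networks on which listing is easy with random bits and hard without them.
\begin{tcolorbox}
Is there any pattern, and any network, for which randomization or quantum communication makes listing substantially faster?
\end{tcolorbox}

To compare algorithms on one network, the input must vary while the network stays fixed. The usual setting for this is the \emph{supported} \congest model~\cite{SS13,FKRS19,HWZ21}. All vertices know the network $G$ and may communicate over all of its edges. The input is a spanning subgraph $G'$ of $G$, and each vertex knows only which of its own edges belong to $G'$. In this model we answer the question in the negative.

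\begin{theorem}\label{thm:main}
There is a deterministic algorithm in the supported \congest model, using unbounded local computation, with the following property. Let $G$ be a connected $n$-vertex network and let $H$ be any graph on $p\ge2$ vertices. Suppose that some protocol, possibly quantum with shared entanglement, lists the copies of $H$ in every spanning subgraph of $G$ in $T$ rounds with error probability at most $1/p^2$. Then the algorithm lists them in $O(p^3(T+1)\log^4 n)$ rounds.

The same holds for local listing, in which a copy must be output by each of its vertices. For constant $p$ it also holds for the induced variants of both problems.
\end{theorem}

In the terminology of~\cite{HWZ21}, the algorithm is \emph{universally optimal} up to polylogarithmic factors for all patterns of polylogarithmic size. It has a very simple form. Every potential copy has a fixed owner, and the presence bits of its edges are forwarded to that owner on a fixed schedule.

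The theorem has two limitations. First, it needs the topology to be known, and Proposition~\ref{prop:topology} shows that it is false otherwise. Second, the owners and the schedule are found by exhaustive local search. We give neither an efficient way to find them nor a closed formula for the optimal number of rounds.

The technical core is a combinatorial condition on communication demands, which we call \emph{lightness}. We show that what a fast protocol delivers is usually light, and that whatever is light can be delivered quickly by forwarding. This also bounds the benefit of coding for simultaneous multicasts. Haeupler, Wajc and Zuzic~\cite{HWZ20} proved such a bound for unicasts and classical protocols.

\begin{theorem}\label{thm:multicast}
In a connected $n$-vertex \congest network, let each of $n^{O(1)}$ independent uniform bits have a source and a set of receivers. Suppose that some $T$-round protocol, possibly quantum with shared entanglement, delivers all bits to all their receivers with probability at least $2/3$. Then some fixed schedule that only copies and forwards bits delivers them in $O(T\log^3 n)$ rounds.
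\end{theorem}

Theorem~\ref{thm:main} turns lower bounds for listing into counting problems, and these lower bounds carry over to the standard model. We use this to show that the round complexity of~\cite{CLV22,CHS24} is near-optimal even on graphs that are far from dense.

\begin{theorem}\label{thm:sparse}
Let $p\ge3$ be a constant and let $n$ be even. In the standard \congest model, every protocol, even a quantum one, that lists $K_p$ with error at most $1/p^2$ on all connected $n$-vertex networks of maximum degree at most $2n^{1-1/p}$ takes $\tilde\Omega(n^{1-2/p})$ rounds.
\end{theorem}

In terms of the number of edges $m$, this bound is $\tilde\Omega(m^{(p-2)/(2p-1)})$. The dense instances of~\cite{ILG17,FGKO18} give $\tilde\Omega(m^{(p-2)/(2p)})$.

\subsection{Background and Challenges}

The optimal clique listing algorithms decompose the graph into high-conductance clusters. Inside a cluster they follow Dolev, Lenzen and Peled~\cite{DLP12}: each vertex is made responsible for some potential cliques and collects their edges. The randomized algorithms assign responsibility through a random partition. The algorithm of~\cite{CLV22} uses partition trees instead, and that work identifies this load balancing as the step at which randomness is hardest to remove.

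\paragraph{Why the existing approach is tied to the worst case.} These assignments are judged against a fixed target, which comes from a lower bound at a single vertex of a dense random graph. On a given network there is no such target. The bottleneck may be any cut. Distance matters as well: a dense subgraph joined by many long paths to a distant hub may do best by shipping its edges there. We therefore do not design an assignment. We extract one from the competing protocol.

\paragraph{Challenges in extracting an assignment.} A protocol may choose the vertex that outputs a copy differently in each run. Averaging over runs does not help. A uniformly random leader gives every vertex a small expected load, although every single run is unbalanced. We need individual runs that respect all bottlenecks at once.

Moreover, a correct run does not show that information has moved. In Ebert's hat game~\cite{Ebe98}, every player sees all bits but one. Yet, with probability close to one, some player correctly announces the bit it cannot see and nobody errs. So arguments that are valid for a fixed set of vertices can fail for a set chosen after the run.

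Finally, one edge is needed by many owners. An information bound counts its bit once, while a routing scheme pays for each region that the bit enters.

\subsection{Our Approach}

\paragraph{Light demands.} A demand specifies which vertices must receive each bit. Let an adversary lengthen edges, paying one unit per unit of added length. The demand is light if the number of bits that the adversary can push far from one of their receivers is at most proportional to the payment. Such length assignments are the \emph{moving cuts} of~\cite{HWZ20}. The definition counts each bit once, however many receivers it has.

\paragraph{From protocols to light demands.} We run the protocol on a random input. Lengthening edges at cost $C$ lets us isolate a set of vertices from all distant inputs by scrambling only $C$ messages. So this set is exponentially unlikely to name many more than $C\log n$ distant bits correctly. For each length assignment, $O(\log n)$ sets that are fixed in advance account for all distant pairs, which avoids the difficulty of the hat game. There are only $n^{O(C)}$ assignments of cost $C$, and a union bound handles them all.

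\paragraph{From light demands to schedules.} By duality, it suffices to find shallow multicast trees of small total weight under any edge weights. We build them from nets of the receivers at $O(\log n)$ scales. To count net points, we partition the network into parts of small diameter and apply lightness to each part separately. A part contains at most one net point of each bit, so counting bits once loses nothing.

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:extract} and~\ref{sec:route} carry out the two steps above and prove Theorem~\ref{thm:multicast}. Section~\ref{sec:listing} proves Theorem~\ref{thm:main}, and Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}.

\subsection{Further Related Work}

\textbf{Subgraph finding.} See~\cite{Cen22} for a survey, and~\cite{EFF19,LM21} for worst-case bounds on patterns other than cliques. The deterministic clique algorithms rest on the expander tools of Chang and Saranurak~\cite{CS20}. Quantum communication is useful for \emph{detection}. Triangles can be detected in $\tilde O(n^{1/5})$ quantum rounds~\cite{CFLLO22}. Four-cycles can be detected in $\tilde O(n^{1/4})$ quantum rounds~\cite{FLMT24}, while classical algorithms need $\tilde\Omega(\sqrt n)$~\cite{DKO14}.

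\textbf{Universal optimality.} Haeupler, Wajc and Zuzic~\cite{HWZ21} give universally optimal algorithms in known topologies for global problems such as minimum spanning tree. Work on unknown topologies includes~\cite{HRG22} and, for single-source broadcast, \cite{Broadcast26}. We know of no earlier universally optimal algorithm for subgraph listing.

\textbf{Sources of the techniques.} The closest work is~\cite{HWZ20}. It bounds the coding gap for the completion time of multiple unicasts by a polylogarithmic factor, and shows that a polylogarithmic gap can occur. Its moving cuts abstract the simulation argument of~\cite{DHK12}, which has a quantum version~\cite{EKNP14}. In~\cite{HWZ20} each message has one receiver, fixed in advance. Here there are many receivers and the run chooses them.

When only congestion matters, multicast can be handled with R\"acke's trees~\cite{Rac08}. Metrics that mix hops with weights come from hop-constrained network design and routing~\cite{HHZ21,GHZ21}. Charging a Steiner tree to nets is familiar from the online Steiner tree problem~\cite{IW91}. Scheduling by random delays is due to~\cite{LMR94}; see~\cite{HHW21} for multicasts along given trees. Our scrambling step uses the quantum one-time pad~\cite{AMTW00} and yields a network form of the guessing bound of~\cite{NS06}.

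\section{Preliminaries}\label{sec:prelim}

\textbf{Notation and model.} Logarithms are in base two. The network $G=(V,E)$ is connected, has $n\ge2$ vertices, and is known to all of them. The bandwidth is an integer $B=\Theta(\log n)$ with $B\ge\log n$. The input is a string $x\in\{0,1\}^I$ with $1\le|I|\le n^{O(1)}$. Bit $x_i$ is initially known only to its \emph{source} $s_i\in V$.

A \emph{protocol} starts from an arbitrary shared quantum state that is independent of $x$. In each round, every vertex applies a quantum operation to its registers, which may depend on its own input bits, and sends $B$ qubits to each neighbor. After the last round, every vertex measures its registers to produce an output. Deterministic protocols and protocols with shared randomness are special cases.

\begin{definition}[Demand, Forwarding Schedule]
A \emph{demand} is a family $R=(R_i)_{i\in I}$ of subsets of $V$. A \emph{forwarding schedule} names, for each round and each direction of each edge, at most $B$ input bits to be sent. The sender must already hold these bits, and the choice does not depend on $x$. The schedule \emph{delivers} $R$ if at its end every $v\in R_i$ holds $x_i$, for all $i$.
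\end{definition}

Since a schedule is fixed in advance, its messages need no headers.

For $\ell:E\to\mathbb Z_{\ge0}$, write $|\ell|=\sum_e\ell(e)$. Let $d_\ell$ be the shortest-path metric in which edge $e$ has length $1+\ell(e)$. For $\ell=0$ this is the hop distance.

\begin{definition}[Light Demand]
A demand $R$ is \emph{$(\rho,\beta)$-light} if for every $\ell:E\to\mathbb Z_{\ge0}$,
\[
  \bigl|\{i\in I: d_\ell(s_i,v)>\rho\text{ for some }v\in R_i\}\bigr|\le\beta|\ell|.
\]
\end{definition}

Taking $\ell=0$ shows that every $v\in R_i$ is within $\rho$ hops of $s_i$. Also, the coordinatewise union of $r$ demands that are each $(\rho,\beta)$-light is $(\rho,r\beta)$-light.

We use the following standard decomposition.

\begin{theorem}[Padded Partitions~\cite{LS93,Bar96}]\label{thm:padded}
There is an integer $\kappa=O(\log n)$, $\kappa\ge1$, such that for every metric on $n$ points and every $\rho>0$ there is a random partition of the points with the following properties. Every part has diameter at most $\kappa\rho$. Every point is \emph{padded} with probability at least $1/2$, meaning that its closed ball of radius $\rho$ lies inside its part.
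\end{theorem}

We also use the following tail bound. If $X$ is a sum of independent indicators with mean $\mu$, and $a\ge1$ is an integer, then
\begin{equation}\label{eq:tail}
  \Pr[X\ge a]\le\mu^a/a!\le(e\mu/a)^a .
\end{equation}
The last expression is at most $2^{-a}$ when $a\ge6\mu$.

\section{Extracting Light Demands from Protocols}\label{sec:extract}

In this section, the output of each vertex is a set of \emph{claims} of the form ``$x_i=b$''. The \emph{demand of a run} is the family in which $R_i$ is the set of vertices that make a claim about $x_i$. For $0<q\le1/2$, an input is \emph{$q$-random} if its bits are independent and each equals $0$ with probability $q$.

\begin{theorem}\label{thm:extract}
Consider a protocol with $T\ge1$ rounds in which claims about $x_i$ are made only by vertices within $T$ hops of $s_i$. For every $0<q\le1/2$ and $0<\delta<1$ there is $\beta=O((B+\log(1/\delta))/q)$ such that, on a $q$-random input,
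\[
  \Pr\bigl[\text{all claims are true and the demand of the run is not $(\kappa T,\beta)$-light}\bigr]\le\delta .
\]
\end{theorem}

The first lemma treats one length assignment and one set of vertices. It does not need the restriction on who makes claims.

\begin{lemma}\label{lem:cut}
Fix a $T$-round protocol, a function $\ell:E\to\mathbb Z_{\ge0}$ and a set $A\subseteq V$. Let $I_A=\{i:d_\ell(s_i,A)>T\}$.
\begin{enumerate}
\item If $\ell=0$, the joint distribution of the outputs of $A$ does not depend on the bits in $I_A$.
\item On a $q$-random input, the probability that the vertices of $A$ make claims about at least $N$ distinct bits of $I_A$, all of them true, is at most $4^{B|\ell|}\,2^{-qN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $A\neq\emptyset$. Let $\varphi(v)=d_\ell(v,A)$ and $U_t=\{v:\varphi(v)\le T-t\}$. Thus $U_0\supseteq U_1\supseteq\dots\supseteq U_T=A$.

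Call the message sent from $u$ to $v$ in round $t$ \emph{entering} if $v\in U_t$ and $u\notin U_{t-1}$. This means that
\[
  \varphi(v)\le T-t\le\varphi(u)-2 .
\]
An edge $e=uv$ can therefore carry entering messages in one direction only. Since $\varphi(u)-\varphi(v)\le1+\ell(e)$, it carries at most $\ell(e)$ of them. So there are at most $|\ell|$ entering messages in total.

Define the \emph{scrambled} protocol by applying an independent, uniformly random Pauli operator to every qubit of every entering message. The vertices are not told which operators were applied. With probability at least $4^{-B|\ell|}$, independently of the input, all of them are the identity. Hence every event $\mathcal E$ about the input and the outputs satisfies
\begin{equation}\label{eq:scramble}
  \Pr_{\rm original}[\mathcal E]\le4^{B|\ell|}\Pr_{\rm scrambled}[\mathcal E].
\end{equation}
Applying an unknown uniform Pauli operator to a qubit is the same as discarding it and substituting a fresh maximally mixed qubit. (For a classical protocol, one replaces the message by random bits.)

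We claim that in the scrambled protocol, the joint state of the vertices of $U_t$ after round $t$ does not depend on the bits in $I_A$. For $t=0$ this holds because no source of such a bit lies in $U_0$. In round $t$, every message received in $U_t$ either comes from $U_{t-1}$ or has been replaced by a maximally mixed state. So the state of $U_t$ after round $t$ is obtained from the state of $U_{t-1}$ after round $t-1$ by an operation that depends only on inputs held in $U_0$. The claim follows by induction. In particular, the distribution of the outputs of $A=U_T$ does not depend on the bits in $I_A$.

If $\ell=0$, nothing is scrambled, and the first statement follows. For the second, the claims of $A$ in the scrambled protocol are independent of the bits in $I_A$. Any fixed claims about at least $N$ of these bits are all true with probability at most $(1-q)^N\le2^{-qN}$. Now apply~\eqref{eq:scramble}.
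\end{proof}

The second lemma provides a short list of sets $A$ that does not depend on the run.

\begin{lemma}\label{lem:sets}
Let $M=\lceil200\ln n\rceil$. For every metric $d$ on $V$ and every $T>0$ there are sets $A_1,\dots,A_M\subseteq V$ with the following property. Whenever $d(s,v)>\kappa T$, at least $M/16$ indices $j$ satisfy both $v\in A_j$ and $d(s,A_j)>T$.
\end{lemma}

\begin{proof}
Draw a partition from Theorem~\ref{thm:padded} with radius $T$, and color each part red or blue by a fair coin. Let $A$ be the set of padded points in red parts. Every point within distance $T$ of $A$ lies in a red part.

If $d(s,v)>\kappa T$, then $s$ and $v$ lie in different parts. With probability at least $1/8$, the point $v$ is padded, its part is red, and the part of $s$ is blue. In this case $v\in A$ and $d(s,A)>T$.

Take $M$ independent samples of $A$. By the Chernoff bound, a given pair is served by fewer than $M/16$ of them with probability at most $e^{-M/64}\le n^{-3}$. A union bound over the ordered pairs completes the proof.
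\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Set
\[
  \beta=\frac{16}{q}\Bigl(2B+2\log n+\log\frac{2M}{\delta}\Bigr).
\]
For every $\ell$, fix sets $A_1,\dots,A_M$ by applying Lemma~\ref{lem:sets} to $d_\ell$.

The lightness inequality always holds for $\ell=0$, because claims are made within $T\le\kappa T$ hops of the source. Suppose that it fails for some $\ell$ with $|\ell|=C\ge1$. Then more than $\beta C$ bits are each claimed by a vertex at $d_\ell$-distance greater than $\kappa T$ from the source. For each such bit $i$, at least $M/16$ indices $j$ have $i\in I_{A_j}$ and a vertex of $A_j$ making a claim about $x_i$. By averaging, some $A_j$ makes claims about at least $\beta C/16$ distinct bits of $I_{A_j}$.

There are at most $|E|^C\le n^{2C}$ functions $\ell$ with $|\ell|=C$. By Lemma~\ref{lem:cut} and a union bound, the probability in the theorem is at most
\[
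  \sum_{C\ge1}M\,n^{2C}\,4^{BC}\,2^{-q\beta C/16}
  =\sum_{C\ge1}M\Bigl(\frac{\delta}{2M}\Bigr)^{C}
  \le\sum_{C\ge1}\Bigl(\frac\delta2\Bigr)^{C}\le\delta.\qedhere
\]
\end{proof}

\section{Routing Light Demands}\label{sec:route}

\begin{theorem}\label{thm:route}
For every integer $\rho\ge1$, every $(\rho,\beta)$-light demand is delivered by a forwarding schedule with $O((1+\beta/B)\,\rho\log^2n)$ rounds.
\end{theorem}

Throughout the section, $R$ is a $(\rho,\beta)$-light demand, $L=\kappa\rho$, and $J=\lceil\log(n|I|)\rceil=O(\log n)$. We first strengthen lightness so that a bit is counted once for each of its well-separated receivers.

\begin{lemma}\label{lem:nets}
Fix $\ell:E\to\mathbb Z_{\ge0}$. For each $i$, let $N_i\subseteq R_i\cup\{s_i\}$ be a set that contains $s_i$ and whose points have pairwise $d_\ell$-distance greater than $L$. Then
\[
  \sum_{i\in I}(|N_i|-1)\le4\beta|\ell| .
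\]
\end{lemma}

\begin{proof}
Draw a partition from Theorem~\ref{thm:padded} for the metric $d_\ell$ and radius $\rho$. Each part contains at most one point of each $N_i$. For a part $P$, let $\ell^P$ agree with $\ell$ on edges with an endpoint in $P$ and be zero elsewhere. Then $\sum_P|\ell^P|\le2|\ell|$.

Suppose that $v\in N_i\setminus\{s_i\}$ is padded and lies in $P$. Then $s_i\notin P$. Consider any path from $v$ to $s_i$, and let $u$ be its first vertex outside $P$. The segment from $v$ to $u$ has the same length under $\ell^P$ as under $\ell$. This length exceeds $\rho$, because $v$ is padded. Hence $d_{\ell^P}(s_i,v)>\rho$.

By lightness applied to $\ell^P$, at most $\beta|\ell^P|$ indices $i$ have such a point in $P$, and each of them has only one. Summing over the parts, there are at most $2\beta|\ell|$ pairs $(i,v)$ with $v\in N_i\setminus\{s_i\}$ padded. Every point is padded with probability at least $1/2$, so taking expectations proves the lemma.
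\end{proof}

Call a tree in $G$ \emph{admissible for $i$} if it is rooted at $s_i$, contains $R_i$, and has depth at most $(J+1)L$.

\begin{lemma}\label{lem:trees}
Let $\Gamma=(8\beta J+2)L$. For all edge weights $w\ge0$ with $\sum_ew(e)=1$, there are admissible trees $(\Tr_i)_{i\in I}$ with $\sum_iw(\Tr_i)\le\Gamma$.
\end{lemma}

\begin{proof}
For $0\le j\le J$, let $\ell_j(e)=\lfloor2^{j-1}w(e)\rfloor$ and write $d_j=d_{\ell_j}$. Then $\ell_0=0$, $|\ell_j|\le2^{j-1}$, and $d_0\le d_1\le\dots\le d_J$. A path of $d_j$-length at most $L$ has at most $L$ edges and weight at most $2^{1-j}L$.

Fix $i$ and let $N_{i,0}=\{s_i\}$. For $1\le j\le J$, extend $N_{i,j-1}$ to a maximal set $N_{i,j}\subseteq R_i\cup\{s_i\}$ with pairwise $d_j$-distances greater than $L$. This is possible because $d_j\ge d_{j-1}$. Every point of $R_i$ is within $d_j$-distance $L$ of $N_{i,j}$. For $j\ge1$ this follows from maximality, and for $j=0$ from lightness. Finally, let $N_{i,J+1}=R_i\cup\{s_i\}$.

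For $1\le j\le J+1$, join each point of $N_{i,j}\setminus N_{i,j-1}$ to $N_{i,j-1}$ by a path of $d_{j-1}$-length at most $L$. We call these the paths of level $j$. Each has weight at most $2^{2-j}L$. In the union of all paths chosen for $i$, every vertex is within $(J+1)L$ hops of $s_i$. Let $\Tr_i$ be a breadth-first tree of this union, rooted at $s_i$. It is admissible.

For $j\le J$, Lemma~\ref{lem:nets} bounds the number of paths of level $j$, over all $i$, by $4\beta|\ell_j|\le2^{j+1}\beta$. Their total weight is at most $8\beta L$. There are at most $n|I|\le2^J$ paths of level $J+1$, of total weight at most $2L$. Summing over the levels gives $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:route}]
Consider the finite zero-sum game in which one player picks an edge, the other picks a tuple of admissible trees, and the payoff is the number of trees that contain the edge. By Lemma~\ref{lem:trees} and the minimax theorem, there is a distribution on tuples with $\sum_i\Pr[e\in\Tr_i]\le\Gamma$ for every edge $e$.

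Independently for each $i$, draw $\Tr_i$ from its marginal distribution. Also draw an independent uniform delay $t_i\in\{0,\dots,\lceil\Gamma/B\rceil-1\}$. In step $t_i+h$, bit $x_i$ is sent from the vertices of depth $h-1$ in $\Tr_i$ to their children. This delivers $R$ within $\lceil\Gamma/B\rceil+(J+1)L$ steps.

Let $X_{e,t}$ be the number of bits that cross edge $e$ in step $t$. It is a sum of independent indicators, and its mean $\mu_{e,t}$ is at most $B$. Each tree has fewer than $n$ edges, so $\sum_{e,t}\mu_{e,t}\le n|I|\le2^J$. For $a=6B+J$, inequality~\eqref{eq:tail} gives
\[
  \sum_{e,t}\Pr[X_{e,t}\ge a]\le\sum_{e,t}\mu_{e,t}\,\frac{B^{a-1}}{a!}\le2^J\cdot2^{-a}<1 .
\]
Fix trees and delays for which every $X_{e,t}$ is less than $a$. Each step then takes $\lceil a/B\rceil=O(1)$ rounds. Since $L=O(\rho\log n)$ and $J=O(\log n)$, the total is $O((1+\beta/B)\rho\log^2n)$ rounds.
\end{proof}

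The multicast theorem follows by combining the two sections.

\begin{proof}[Proof of Theorem~\ref{thm:multicast}]
Regard the outputs of the receivers as claims, so that every run has the same demand $R$. By Lemma~\ref{lem:cut}(1), a receiver more than $T$ hops from its source would be right with probability only $1/2$. So there is no such receiver. If $T=0$, there is nothing to send.

Otherwise, apply Theorem~\ref{thm:extract} with $q=\delta=1/2$. All claims are true with probability greater than $\delta$, so $R$ is $(\kappa T,O(B))$-light. Theorem~\ref{thm:route} gives a schedule with $O(T\log^3n)$ rounds.
\end{proof}

\section{Deterministic Listing on Every Network}\label{sec:listing}

All variants of listing in Theorem~\ref{thm:main} are instances of the following problem.

\begin{definition}[Query Problem]
A \emph{query} is a pair $(\tau,O)$, where $\tau$ assigns values to some input bits and $O\subseteq V$ is the nonempty set of vertices that may report it. The query is \emph{satisfied} if $x$ agrees with $\tau$. It is \emph{positive} if $\tau$ assigns only ones. A \emph{query problem of width $k$} is a nonempty family $\Q$ of queries, each of which assigns at most $k$ bits. A run is \emph{correct} if every satisfied query is reported and no other query is.

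A \emph{forwarding algorithm} for $\Q$ consists of an owner in $O$ for each query $(\tau,O)$, together with a forwarding schedule that delivers the bits of $\tau$ to that owner.
\end{definition}

A forwarding algorithm is deterministic and always correct, since each owner can check its queries.

\begin{theorem}\label{thm:query}
Let $\Q$ be a query problem of width $k\ge1$, and assume that all its queries are positive or that $k$ is a constant. Suppose that a protocol with $T\ge1$ rounds solves $\Q$ with error at most $\varepsilon=1/(2k+2)$ on every input. Then $\Q$ has a forwarding algorithm with $O(kT\log^3n\cdot\log(2|\Q|))$ rounds.
\end{theorem}

\begin{proof}
If all queries are positive, let $q=1/(2k)$ and $\alpha=1/2$. Otherwise, let $q=1/2$ and $\alpha=2^{-k}$. In both cases $\alpha$ is a constant, and a $q$-random input satisfies any given query with probability at least $\alpha$.

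Call a report of $(\tau,O)$ \emph{near} if the reporting vertex is within $T$ hops of the sources of all bits of $\tau$. Fix a query and an input $x$ that satisfies it, and let $i$ be a bit of $\tau$. By Lemma~\ref{lem:cut}(1), flipping $x_i$ does not change the output distribution of the vertices more than $T$ hops from $s_i$. After the flip, reporting the query is an error. So on input $x$, the probability that one of these vertices reports it is at most $\varepsilon$. Hence, with probability at least $1-(k+1)\varepsilon=1/2$, the run on $x$ is correct and contains a near report of the query.

Whenever a vertex makes a near report of $(\tau,O)$, let it claim all the values assigned by $\tau$. In a correct run all these claims are true. Apply Theorem~\ref{thm:extract} with $\delta=\alpha/4$, which gives $\beta=O(kB)$. Call a run \emph{good} if it is correct and its demand is $(\kappa T,\beta)$-light. For each query, a run on a $q$-random input is good and contains a near report of that query with probability at least $\alpha/2-\delta=\alpha/4$.

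Take $r=\lceil(4/\alpha)\ln(2|\Q|)\rceil$ independent runs on independent $q$-random inputs. With probability at least $1/2$, every query has a near report in some good run. Fix such a list of runs, and let the owner of each query be a vertex that makes such a report.

Let $R$ be the union of the demands of the good runs. If $v$ owns $(\tau,O)$, then $v\in R_i$ for every bit $i$ of $\tau$. So any schedule that delivers $R$ yields a forwarding algorithm. The demand $R$ is $(\kappa T,r\beta)$-light, and by Theorem~\ref{thm:route} it can be delivered in $O(rkT\log^3n)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=E$, let $x_e$ indicate whether $e$ belongs to the input subgraph, and let $s_e$ be the endpoint of $e$ with the smaller identifier. In the given protocol both endpoints know $x_e$. It becomes a protocol in our sense after one extra round, in which $s_e$ sends $x_e$ across $e$.

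For each subgraph $K$ of $G$ that is isomorphic to $H$, let $\tau_K$ assign $1$ to the edges of $K$. For the induced variants, let it also assign $0$ to the other edges of $G$ with both endpoints in $K$. Listing is the problem with queries $(\tau_K,V)$. Local listing is the problem with queries $(\tau_K,\{v\})$ for all vertices $v$ of $K$. If there are no queries, no communication is needed.

The width is at most $k=\binom p2$, we have $1/p^2\le1/(2k+2)$, and $|\Q|\le pn^p$. In the non-induced variants all queries are positive. By Theorem~\ref{thm:query}, there is a forwarding algorithm with $O(p^3(T+1)\log^4n)$ rounds.

The algorithm of the theorem does not need to know the competing protocol. Every vertex searches locally for the lexicographically first forwarding algorithm with the fewest rounds. The search depends only on $G$ and $H$, so all vertices find the same one, and they execute it.
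\end{proof}

Knowledge of the topology cannot be dropped. If $G$ is $K_4$-free, then a protocol designed for $G$ lists $K_4$ in zero rounds. An algorithm that does not know $G$ cannot come close to this.

\begin{proposition}\label{prop:topology}
Every deterministic $K_4$-listing algorithm in the standard \congest model takes $\Omega(\sqrt n/\log n)$ rounds on some $K_4$-free network with $n$ vertices.
\end{proposition}

\begin{proof}
Suppose that the algorithm halts within $t$ rounds on all such networks. Run it for $t$ rounds on an arbitrary network, and let a vertex reject if it has output a clique or has not halted. Some vertex rejects exactly when the network contains a $K_4$. Czumaj and Konrad~\cite{CK18} show that detecting $K_4$ takes $\Omega(\sqrt n/\log n)$ rounds.
\end{proof}

\section{Listing $K_p$ in Sparse Graphs Needs $\tilde\Omega(n^{1-2/p})$ Rounds}\label{sec:sparse}

By the previous section, it is enough to rule out fast forwarding algorithms. We do so on a random network in which small edge sets contain few cliques. Fix a constant $p\ge3$, let $N=n/2$ be sufficiently large, and let $\theta=N^{-1/p}$. Empty products equal one.

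\begin{lemma}\label{lem:random}
There is a connected graph $G$ on $N$ vertices, of maximum degree at most $2N\theta$, with the following properties.
\begin{enumerate}
\item $G$ contains $\Omega\bigl(N\prod_{j=1}^{p-1}N\theta^j\bigr)$ copies of $K_p$.
\item Every set $F$ of at most $N^2\theta^3$ edges of $G$ contains $O\bigl(|F|\log N\cdot\prod_{j=3}^{p-1}N\theta^j\bigr)$ copies of $K_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each edge independently with probability $\theta$. With probability $1-o(1)$, the graph is connected and satisfies the degree bound. Since $\theta$ is polynomially larger than the threshold $N^{-2/(p-1)}$, the second moment method shows that with probability $1-o(1)$ it has at least half its expected number of cliques. This is the first property.

By~\eqref{eq:tail}, a fixed set of $u$ vertices spans more than $3\theta u^2+3u\log N$ edges with probability at most $N^{-3u}$. So with probability $1-o(1)$ no set does. Fix a graph with all these properties. Every nonempty subgraph on at most $u$ vertices then has a vertex of degree at most
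\[
  f(u)=6(\theta u+\log N).
\]

Consider a set of $u$ vertices. Repeatedly remove a vertex of minimum degree, and charge each clique to its first removed vertex. The rest of the clique lies among at most $f(u)$ neighbors of that vertex. By induction on $r$, the number of copies of $K_r$ in the set is at most
\begin{equation}\label{eq:cliques}
  u\cdot f(u)\cdot f(f(u))\cdots=u\prod_{j=1}^{r-1}O(\theta^ju+\log N),
\end{equation}
where the left side has $r$ factors.

Now let $F$ be a nonempty set of at most $N^2\theta^3$ edges, and let $d$ be its degeneracy. Then $F$ has a subgraph of minimum degree $d$, which has at most $2|F|/d$ vertices. Hence $d\le f(2|F|/d)$, and so
\[
  d=O\bigl(\sqrt{\theta|F|}+\log N\bigr)=O(N\theta^2).
\]
Order the vertices so that each has at most $d$ later neighbors in $F$, and apply~\eqref{eq:cliques} with $r=p-1$ to each set of later neighbors. The sizes of these sets sum to $|F|$. So the number of copies of $K_p$ in $F$ is at most
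\[
  |F|\prod_{j=1}^{p-2}O(N\theta^{j+2}+\log N).
\]
The last factor is $O(\log N)$, because $N\theta^p=1$. In every other factor $N\theta^{j+2}\ge N^{1/p}$, so the first term dominates. This is the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Suppose that a protocol as in the theorem takes $T$ rounds. Let $G$ be the graph of Lemma~\ref{lem:random}, and fix a spanning tree of it. Given a spanning subgraph $G'$ of $G$, add a twin $v'$ of every vertex $v$, join $v$ to $v'$, and connect the twins by a copy of the spanning tree. The resulting network is connected, has $n$ vertices and maximum degree at most $2N\theta+1\le2n^{1-1/p}$, and has the same copies of $K_p$ as $G'$. The vertices of $G$ can simulate the protocol on this network in $2T$ rounds.

By the proof of Theorem~\ref{thm:main}, listing $K_p$ on $G$ has a forwarding algorithm with $\Lambda=O((T+1)\log^4n)$ rounds. Some vertex owns at least a $1/N$ fraction of the cliques of $G$. Let $F$ be the set of edges whose bits this vertex holds at the end. Then $F$ contains all cliques that the vertex owns, and
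\[
  |F|\le(\Lambda B+1)\cdot2N\theta .
\]
Either $|F|>N^2\theta^3$, or the two parts of Lemma~\ref{lem:random} together give $|F|=\Omega(N^2\theta^3/\log N)$. In both cases $\Lambda B+1=\Omega(N\theta^2/\log N)$. Since $N\theta^2=N^{1-2/p}$, we conclude that $T=\tilde\Omega(n^{1-2/p})$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMTW00} A.~Ambainis, M.~Mosca, A.~Tapp, R.~de Wolf. Private quantum channels. FOCS 2000.
\bibitem{Bar96} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
\bibitem{Cen22} K.~Censor-Hillel. Distributed subgraph finding: progress and challenges. arXiv:2203.06597.
\bibitem{CCGL21} K.~Censor-Hillel, Y.-J.~Chang, F.~Le Gall, D.~Leitersdorf. Tight distributed listing of cliques. SODA 2021.
\bibitem{CFLLO22} K.~Censor-Hillel, O.~Fischer, F.~Le Gall, D.~Leitersdorf, R.~Oshman. Quantum distributed algorithms for detection of cliques. ITCS 2022.
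\bibitem{CLV22} K.~Censor-Hillel, D.~Leitersdorf, D.~Vulakh. Deterministic near-optimal distributed listing of cliques. PODC 2022. arXiv:2205.09245.
\bibitem{CHS24} Y.-J.~Chang, S.-E.~Huang, H.-H.~Su. Deterministic expander routing: faster and more versatile. PODC 2024.
\bibitem{CPSZ21} Y.-J.~Chang, S.~Pettie, T.~Saranurak, H.~Zhang. Near-optimal distributed triangle enumeration via expander decompositions. J.~ACM, 2021.
\bibitem{CS20} Y.-J.~Chang, T.~Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020.
\bibitem{CK18} A.~Czumaj, C.~Konrad. Detecting cliques in CONGEST networks. DISC 2018.
\bibitem{DHK12} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg, R.~Wattenhofer. Distributed verification and hardness of distributed approximation. SIAM J.~Comput., 2012.
\bibitem{DLP12} D.~Dolev, C.~Lenzen, S.~Peled. ``Tri, tri again'': finding triangles and small subgraphs in a distributed setting. DISC 2012.
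\bibitem{DKO14} A.~Drucker, F.~Kuhn, R.~Oshman. On the power of the congested clique model. PODC 2014.
\bibitem{Ebe98} T.~Ebert. Applications of recursive operators to randomness and complexity. PhD thesis, University of California, Santa Barbara, 1998.
\bibitem{EFF19} T.~Eden, N.~Fiat, O.~Fischer, F.~Kuhn, R.~Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. DISC 2019.
\bibitem{EKNP14} M.~Elkin, H.~Klauck, D.~Nanongkai, G.~Pandurangan. Can quantum communication speed up distributed computation? PODC 2014.
\bibitem{FGKO18} O.~Fischer, T.~Gonen, F.~Kuhn, R.~Oshman. Possibilities and impossibilities for distributed subgraph detection. SPAA 2018.
\bibitem{FKRS19} K.-T.~Foerster, J.~H.~Korhonen, J.~Rybicki, S.~Schmid. Does preprocessing help under congestion? PODC 2019.
\bibitem{FLMT24} P.~Fraigniaud, M.~Luce, F.~Magniez, I.~Todinca. Even-cycle detection in the randomized and quantum CONGEST model. PODC 2024.
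\bibitem{GHZ21} M.~Ghaffari, B.~Haeupler, G.~Zuzic. Hop-constrained oblivious routing. STOC 2021.
\bibitem{HHW21} B.~Haeupler, D.~E.~Hershkowitz, D.~Wajc. Near-optimal schedules for simultaneous multicasts. ICALP 2021.
\bibitem{HHZ21} B.~Haeupler, D.~E.~Hershkowitz, G.~Zuzic. Tree embeddings for hop-constrained network design. STOC 2021.
\bibitem{HRG22} B.~Haeupler, H.~R\"acke, M.~Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC 2022.
\bibitem{HWZ20} B.~Haeupler, D.~Wajc, G.~Zuzic. Network coding gaps for completion times of multiple unicasts. FOCS 2020.
\bibitem{HWZ21} B.~Haeupler, D.~Wajc, G.~Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021.
\bibitem{IW91} M.~Imase, B.~M.~Waxman. Dynamic Steiner tree problem. SIAM J.~Discrete Math., 1991.
\bibitem{ILG17} T.~Izumi, F.~Le Gall. Triangle finding and listing in CONGEST networks. PODC 2017.
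\bibitem{LM21} F.~Le Gall, M.~Miyamoto. Lower bounds for induced cycle detection in distributed computing. arXiv:2110.00741.
\bibitem{LMR94} F.~T.~Leighton, B.~M.~Maggs, S.~B.~Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. Combinatorica, 1994.
\bibitem{LS93} N.~Linial, M.~Saks. Low diameter graph decompositions. Combinatorica, 1993.
\bibitem{NS06} A.~Nayak, J.~Salzman. Limits on the ability of quantum states to convey classical messages. J.~ACM, 2006.
\bibitem{PRS18} G.~Pandurangan, P.~Robinson, M.~Scquizzato. On the distributed complexity of large-scale graph computations. SPAA 2018.
\bibitem{Rac08} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
\bibitem{SS13} S.~Schmid, J.~Suomela. Exploiting locality in distributed SDN control. HotSDN 2013.
\bibitem{Broadcast26} Universally optimal CONGEST broadcast. arXiv:2612.30928, 2026.
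\end{thebibliography}

\end{document}
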